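# Selection among equally fitting surfaces in penalized function-on-function regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional covariate of low rank leaves infinitely many coefficient surfaces with the same fit. Principal component regression reports the one in the span of the covariate curves, while penalized splines are meant to report the smoothest. For a tensor product penalty, however, the meaning of "smoothest" depends on the ratio of two smoothing parameters, and these are estimated. We determine which surface is then reported. For smooth, non-degenerate true surfaces and a growing response basis, restricted maximum likelihood (REML) sends the ratio to zero. Up to a polynomial in the response argument, the estimate converges to the minimum norm (principal component) solution, whatever the roughness penalty in the covariate direction. Model-based intervals shrink to a point even for some contrasts that are not identified. We also characterize when any method can learn the correct ratio, if the surface is drawn from the mixed model underlying REML. For derivative penalties of orders $p$ and $q$, this is possible if and only if some covariate curve is too rough to lie in the Besov space $B^{p/(4q)}_{2,4}$. A finite sample bound provides a diagnostic, and a post-processing step restores the intended smoothness assumption without changing the fit.

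## 1 Introduction

Functional covariates often vary in only a few directions, by nature or as a result of pre-smoothing. A regression on such a covariate determines the coefficient surface $\beta(s,t)$ only up to functions in the kernel of the covariate's covariance. Functional principal component (FPC) regression sets this component to zero. Penalized regression fills it in by smoothness, and this difference is a main argument for the penalized approach.

Scheipl and Greven (2016) characterized when the second strategy gives a unique answer. For fixed smoothing parameters, it does so exactly if the kernel of the design does not overlap the kernel of the penalty in $s$-direction. They call this situation *simple non-identifiability*, and they leave estimated smoothing parameters outside their theory. Yet the tensor product penalty has two such parameters, $\lambda_s$ and $\lambda_t$, and each ratio $r=\lambda_s/\lambda_t$ generally selects a different surface. We therefore ask: *which of the equally fitting surfaces is reported when the data choose $r$, and can the data choose it correctly?*

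Our answer to the first question is that REML removes most of the difference between the two approaches. The ratio tends to zero, and the penalty in $t$-direction then acts as a ridge penalty in $s$. For a first order penalty in $t$, the limit differs from the FPC solution only by a function of $s$ alone. Our answer to the second is that, for smooth covariate curves, no tuning method can learn the right surface, even if a true ratio exists.

Convergence to the minimum norm solution is known for regularization schemes that are designed to select it (Engl et al., 1996; Babii and Florens, 2017). Here it arises from tuning a scheme designed to select something else. Theory for penalized function-on-function regression, such as Sun et al. (2018) and Dette and Tang (2021), treats a single smoothing parameter. Scheipl (2026) studies REML for tensor product penalties by simulation, and points to weak identification as a possible source of large errors. We use the REML score equations in the form given by Wood and Fasiolo (2017) and Rodríguez-Álvarez et al. (2019). The order we find for $\hat\lambda_t$ agrees with the univariate theory of Wahba (1985) and Szabó et al. (2013). Our impossibility result uses the equivalence-of-measures reasoning of spatial statistics (Stein, 1999; Zhang, 2004). To our knowledge, the limit of the surface and the roughness threshold are new.

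Section 2 sets out the model. Section 3 states the results and their practical consequences, and Section 4 works through an example in closed form. All proofs are in Appendix A.

## 2 Model and Data Structure

We observe $n=NT$ values
$$Y_i(t_j)=\int_0^1X_i(s)\beta(s,t_j)\,ds+\varepsilon_{ij},\qquad i\le N,\ j\le T,$$
and condition on the covariates. Write $\beta(s,t)=\sum_k\theta_k(s)\psi_k(t)$ with $K_t$ basis functions $\psi_k$. The $\theta_k$ lie in a space $\mathcal H$ with a roughness functional $J(u)=\|P_s^{1/2}u\|^2$. We treat two settings together.

- In the *spline setting*, $\mathcal H=\mathbb R^{K_s}$ holds basis coefficients, and $P_s$ is any positive semi-definite matrix with a kernel of dimension $p$.
- In the *Sobolev setting*, $\mathcal H=L^2[0,1]$ and $J(u)=\int(u^{(p)})^2$, with $J=\infty$ outside $H^p[0,1]$. Here $P_s$ is the associated self-adjoint operator.

In stacked form, $y=D\theta+\varepsilon$ with $D=B_t\otimes D_s$. The matrix $B_t=(\psi_k(t_j))$ has full column rank, and $D_s$ maps $u\in\mathcal H$ to its $N$ integrals against the covariate curves. The penalty is $P=\lambda_s(I\otimes P_s)+\lambda_t(P_t\otimes I)$ (Wood, 2006).

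After an orthogonal change of the $\psi_k$, the matrix $P_t$ is diagonal. We index its eigenvalues so that $\mu_k=0$ for the $q\ge1$ indices $k\le0$, and $0<\mu_1\le\dots\le\mu_L$ with $L=K_t-q$. For a difference or derivative penalty of order $q$, the terms with $k\le0$ form a polynomial in $t$ of degree less than $q$. We call them the *polynomial part* of the surface. The estimate $\hat\theta$ attains
$$Q(\lambda)=\min_\theta\big\{\|y-D\theta\|^2+\lambda_sJ_s(\theta)+\lambda_tJ_t(\theta)\big\},\tag{1}$$
where $J_s(\theta)=\sum_kJ(\theta_k)$ and $J_t(\theta)=\sum_k\mu_k\|\theta_k\|^2$.

Let $\mathcal V=\ker(D_s)^\perp$, with orthonormal basis $\phi_1,\dots,\phi_M$ and orthogonal projection $\Pi$. The data depend on $\theta$ only through $\Pi\theta=(\Pi\theta_k)_k$, which is the representative of minimum norm. In the Sobolev setting, $\mathcal V$ is the span of the covariate curves and $\Pi\theta$ is the FPC solution. The same holds for an orthonormal spline basis whose span contains the curves.

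From now on, $D$ is restricted to $\mathcal V^{K_t}$ unless it appears together with $P$, so that $G=D^*D$ is positive definite. Throughout, we assume that there is no kernel overlap:
$$\mathcal V^\perp\cap\ker(P_s)=\{0\},\qquad 1\le p<M.\tag{2}$$

## 3 Selection of the Coefficient Surface

### 3.1 Selection for known smoothing parameters

For $v\in\mathcal V$ and $0<x<\infty$, define
$$R_xv=\operatorname*{argmin}_{\Pi u=v}\{\|u\|^2+xJ(u)\},\qquad R_\infty v=\operatorname*{argmin}_{\Pi u=v}J(u),\qquad R_0v=v.$$
Define operators on $\mathcal V$ by $A_x=\Pi(I+xP_s)^{-1}|_{\mathcal V}$ and $\langle v,\Omega v\rangle=J(R_\infty v)$. For $v\in\mathcal V^{K_t}$ and $0\le r\le\infty$, put
$$(\mathcal R_rv)_k=R_\infty v_k\quad(k\le0),\qquad(\mathcal R_rv)_k=R_{r/\mu_k}v_k\quad(k\ge1).$$

**Proposition 3.1.** *Let $\lambda_s,\lambda_t>0$ and $r=\lambda_s/\lambda_t$.*

*a) The solution of (1) is $\hat\theta=\mathcal R_r\hat v$ with $\hat v=(G+S)^{-1}D^*y$. Here $S$ is block diagonal, with $S_k=\lambda_s\Omega$ for $k\le0$ and $S_k=\lambda_t\mu_kA_{r/\mu_k}^{-1}$ for $k\ge1$.*

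*b) If $P_s$ maps $\mathcal V$ into itself, then $R_x=R_0$ for all $x$. Otherwise the maps $R_x$, $0<x<\infty$, are pairwise distinct.*

*Proof.* See Appendix A.1. ∎

The surfaces $\mathcal R_rv$ thus form a path along which the fit is constant. At $r=\infty$, every slice $\beta(\cdot,t)$ is as smooth as the fit allows. At $r=0$, everything except the polynomial part is the FPC solution.

### 3.2 Selection in practice

With the error variance profiled out, REML minimizes
$$\ell(\lambda)=(n-pq)\log Q(\lambda)+\Lambda(\lambda),\qquad\Lambda=\log\det(G+S)-\log{\det}_+S,\tag{3}$$
and sets $\hat\sigma^2=Q/(n-pq)$. Here $\det_+$ is the product of the positive eigenvalues. Appendix A.1 shows that (3) is the usual criterion (Wood, 2011), with the non-identified coefficients integrated out. Its score equations are
$$\lambda_sJ_s(\hat\theta)=\hat\sigma^2\,\mathrm{ED}_s,\qquad\lambda_tJ_t(\hat\theta)=\hat\sigma^2\,\mathrm{ED}_t,\tag{4}$$
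where $\mathrm{ED}_s=-\partial\Lambda/\partial\log\lambda_s$ and $\mathrm{ED}_t=-\partial\Lambda/\partial\log\lambda_t$ are the effective degrees of freedom of the two penalties.

#### Finite samples

We measure the roughness of the covariate curves by
$$\omega(x)=\operatorname{tr}(I-A_x)=\sum_{m=1}^M\langle\phi_m,xP_s(I+xP_s)^{-1}\phi_m\rangle,\qquad\varrho=\sum_{m=1}^MJ(\phi_m).$$
The function $\omega$ is non-decreasing and concave, with $\omega(0+)=0$ and $\omega(x)\le\min(M,\varrho x)$. In the spline setting, $\varrho$ is always finite.

**Proposition 3.2.** *For all $\lambda\in(0,\infty)^2$,*
$$0\le\mathrm{ED}_s\le q(M-p)+\sum_{k\ge1}\frac{\|G\|}{\|G\|+\lambda_t\mu_k}\,\omega(r/\mu_k).\tag{5}$$
*Let $\varrho<\infty$, and consider any stationary point of (3) with $J_s(\hat\theta)>0$. Put $\alpha=J_t(\hat\theta)/J_s(\hat\theta)$ and $\gamma=\varrho\sum_{k\ge1}\mu_k^{-1}$. If $\mathrm{ED}_t>\alpha\gamma$, then*
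$$r\le\frac{\alpha\,q(M-p)}{\mathrm{ED}_t-\alpha\gamma},\qquad\|\hat\theta_k-\Pi\hat\theta_k\|^2\le\frac{r\varrho}{\mu_k}\|\Pi\hat\theta_k\|^2\quad(k\ge1).\tag{6}$$

*Proof.* See Appendix A.2. ∎

No assumption on the responses is involved. The rank bound for $\mathrm{ED}_s$ in Rodríguez-Álvarez et al. (2019) grows linearly with $K_t$ in this model, whereas (5) is at most $q(M-p)+r\gamma$. Additional degrees of freedom are therefore credited to the $t$-penalty. For a given $\alpha$, they push the estimate towards the FPC span.

#### The limit of the REML estimate

Let $n\to\infty$ with $P_s$, $\mathcal V$ and $q$ fixed. The number of curves may be fixed or growing. Below, $c$ and $C$ denote positive constants that do not depend on $n$.

- **(A1)** $K_t\to\infty$, $K_t=o(n)$, and $ck^{2q}\le\mu_k\le Ck^{2q}$ for $1\le k\le L$.
- **(A2)** $cnI\le G\le CnI$.
- **(A3)** $y=f+\varepsilon$ with $\|f\|^2\le Cn$. The errors are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment. The least squares target $v^*=G^{-1}D^*f$ satisfies
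$$\sum_k(1+\mu_k)\|v_k^*\|^2\le C,\qquad\sum_{k\ge1}\|v_k^*\|^2\ge c,\qquad\sum_k\langle v_k^*,\Omega v_k^*\rangle\ge c.$$

Conditions (A1) and (A2) cover P-splines on a regular grid with $K_t=o(T)$, provided the $M$ FPC variances stay bounded away from zero and infinity. For this, multiply the B-splines by $K_t^{1/2}$ (see Zhou et al., 1998) and the difference penalty by $K_t^{2q}$. For example, $q=1$ gives $\mu_k=4K_t^2\sin^2(\pi k/2K_t)$. Such rescaling changes the units of $\lambda$ but not the fitted surface.

In a correctly specified model, $v^*=\Pi\theta^*$. Condition (A3) then says that the identified part is smooth in $t$ and cannot be reproduced by a surface on which one of the two penalties vanishes. Correct specification is not required. In the spline setting, the next result also allows $\mathcal V$ to vary with $n$, as it does for estimated FPCs, as long as $\|\Pi u\|\ge c\|u\|$ on $\ker(P_s)$.

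**Proposition 3.3.** *Assume (A1)–(A3), and let $\tau=\min\{K_t,n^{1/(2q+1)}\}$. With probability tending to one, (3) attains its minimum on $(0,\infty)^2$. Any minimizer has the following properties, where limits are in probability and inequalities hold with probability tending to one.*

*a) $\|\Pi\hat\theta-v^*\|\to0$ and $c\tau\le\hat\lambda_t\le C\tau$.*

*b) $\hat\lambda_s/\hat\lambda_t\to0$ and $\|\hat\theta-\mathcal R_0v^*\|\to0$. In particular,*
$$\sum_{k\ge1}\|\hat\theta_k-v_k^*\|^2\to0.$$

*c) If $\varrho<\infty$, then $\hat\lambda_sJ_s(\mathcal R_0v^*)/\hat\sigma^2\to q(M-p)$. The ratio is then of exact order $1/\tau$.*

*d) For every contrast $g\in\mathcal H^{K_t}$ with $\|g\|\le1$ and no polynomial part, the model-based variance $\hat\sigma^2\langle g,(D^*D+P)^{-1}g\rangle$ is at most $C/\tau$.*

*Proof.* See Appendix A.3. ∎

Outside the polynomial part, the limit in b) does not involve $P_s$. First and second order penalties in $s$ lead to the same limit there, namely the FPC solution.

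By d), the usual intervals, which condition on $\hat\lambda$, give no warning. If in addition $\Pi g=0$, the data carry no information about $\langle g,\theta^*\rangle$, but its interval shrinks to $\{0\}$. Its coverage tends to zero whenever the true value stays away from zero.

### 3.3 Identifiability of the selection in the mixed model

A smooth surface is not a typical draw from the prior that corresponds to the penalty, so one might blame the collapse on this mismatch. We therefore turn to the most favourable case. Let $\varepsilon\sim N(0,\sigma^2I)$ and, independently of it and of each other,
$$\theta_k\sim N\big(0,\sigma^2(\lambda_sP_s+\lambda_t\mu_kI)^+\big),\tag{7}$$
with $\sigma^2$ known and $\lambda\in(0,\infty)^2$ fixed but unknown. There is now a true ratio $r$, and the surface to be reported is $\mathcal R_r\Pi\theta$. We call a quantity *estimable* if some estimator's error tends to zero in probability for every $\lambda$.

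**Proposition 3.4.** *Assume (A1), (A2) and (7), and suppose that $P_s$ does not map $\mathcal V$ into itself. The following are equivalent:*

*i) the ratio $r$ is estimable;*

*ii) the surface $\mathcal R_r\Pi\theta$ is estimable;*

*iii) $\sum_{k\ge1}\omega(k^{-2q})^2=\infty$.*

*In the spline setting, iii) never holds. In the Sobolev setting, it holds if and only if some covariate curve lies outside $B^{p/(4q)}_{2,4}[0,1]$.*

*Proof.* See Appendix A.4. ∎

The excluded case is the one in which there is nothing to select, by Proposition 3.1 b). For $q=1$, curves that are Hölder continuous with exponent above $p/4$ are too smooth. With $p=1$, this includes Brownian paths. With $p=2$, a single Brownian path, or a piecewise smooth curve with a jump, makes the ratio estimable. Pre-smoothing with a fixed smooth basis destroys this information.

In kriging from dense observations, parameters that cannot be estimated have asymptotically no effect on predictions (Stein, 1999). Here such a parameter changes the reported surface by an amount that does not vanish.

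### 3.4 Diagnostics, recommendations and countermeasures

**Diagnostics.** Every quantity in (6) can be computed from the fitted model. So can the endpoints $\mathcal R_0\hat v$ and $\mathcal R_\infty\hat v$, whose difference shows which features depend on the ratio.

The overlap measure of Scheipl and Greven (2016) also acquires an exact meaning. Let $p=1$, and let the unit vector $e$ span $\ker(P_s)$. Their measure, applied to $\ker(D_s)$ and $\ker(P_s)$, is $\|e-\Pi e\|^2$. If the model is correct and all $\theta_k^*$ with $k\ge1$ are multiples of $e$, then Proposition 3.3 gives
$$\frac{\sum_{k\ge1}\|\hat\theta_k-\theta_k^*\|^2}{\sum_{k\ge1}\|\theta_k^*\|^2}\longrightarrow\|e-\Pi e\|^2.$$
The overlap is thus the limiting relative squared error for an effect that is perfectly smooth in $s$. Values well below their warning level of 0.95 can matter.

**Recommendations.** The size of the response basis is not a neutral choice for low-rank covariates. By Proposition 3.3 c), the weight of smoothness in $s$ decays like $1/K_t$ until $K_t$ reaches $n^{1/(2q+1)}$. A narrow model-based interval should not be read as evidence that a contrast is identified.

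**Countermeasures.** Fit by REML, choose $r$ on subject-matter grounds, and report $\mathcal R_r\Pi\hat\theta$. The fitted values do not change. Proposition 3.3 a) and inequality (8) below give
$$\sup_{0\le r\le\infty}\|\mathcal R_r\Pi\hat\theta-\mathcal R_rv^*\|\to0.$$
The choice $r=\infty$ needs no tuning constant and imposes smoothness in $s$ on every slice.

## 4 Case Study

Take the Sobolev setting with $p=q=1$. Let the covariate be spanned by the first $M\ge2$ Brownian bridge eigenfunctions $\sqrt2\sin(\pi ms)$, one of the simulation designs of Scheipl and Greven (2016). In $t$, use the cosine basis on a midpoint grid, so that $B_t^\top B_t=TI$ and $\mu_k=\pi^2k^2$. Consider the additive surface
$$\beta(s,t)=u(s)+\sqrt2\cos(\pi t),\qquad u(s)=s-\frac{\sin(2\pi s)}{2\pi}.$$

Since $u''\in\mathcal V$ and $u'(0)=u'(1)=0$, integration by parts gives $R_\infty\Pi u=u$. Also $R_\infty\Pi1=1$. Thus $\beta$ is the surface of least roughness in $s$ among all those with the same fit, and the countermeasure with $r=\infty$ estimates it consistently.

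The REML estimate converges instead to
$$\beta^\circ(s,t)=u(s)+\sqrt2\cos(\pi t)\sum_{m\le M,\ m\text{ odd}}\frac{4\sin(\pi ms)}{\pi m}.$$
This limit shows an interaction where the truth has none, and its dependence on $t$ disappears at $s=0$ and $s=1$. Its roughness in $s$ is $3/2+8\lceil M/2\rceil$, compared with $3/2$ for the truth. Accordingly,
$$\hat\lambda_s\to\frac{\sigma^2(M-1)}{3/2+8\lceil M/2\rceil},\qquad\hat\lambda_t\to\infty.$$
For $M=2$, the overlap is $1-8/\pi^2\approx0.19$. The design passes the overlap check, and the $t$-varying effect has a limiting relative squared error of 19%.

## 5 Conclusion and Discussion

The absence of kernel overlap guarantees a unique surface for each ratio of smoothing parameters, but it leaves the ratio open. For smooth surfaces and covariates of low rank, REML drives the ratio to the end of its range at which penalized regression agrees with FPC regression, apart from the polynomial part. For smooth covariate curves, no other method can estimate the ratio consistently, even under the mixed model. It is better treated as an identifying assumption and stated as such.

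Our asymptotic results keep the rank fixed and assume independent errors. Proposition 3.2 needs neither restriction. With small response bases the collapse can be partial, so there is no conflict with the good performance that Scheipl and Greven (2016) observed for $K_t=10$. We have not determined the limit under cross-validation or for growing rank.

## A Proofs

Throughout, $a=\lambda_s$ and $b=\lambda_t$. Inequalities between operators refer to their quadratic forms. We also write $P_t$ for the operator $(v_k)\mapsto(\mu_kv_k)$ on $\mathcal V^{K_t}$.

### A.1 Proof of Proposition 3.1

We have $J(u)\ge c\operatorname{dist}(u,\ker P_s)^2$, so (2) gives $\|u\|^2\le C\{J(u)+\|\Pi u\|^2\}$. The domain of $J$ is dense, so $\Pi$ maps it onto $\mathcal V$. Hence $R_\infty$ is well defined and linear, and $\ker\Omega=\Pi\ker P_s$ has dimension $p$.

For $0<x<\infty$, the element $u=(I+xP_s)^{-1}A_x^{-1}v$ satisfies $\Pi u=v$. In the inner product belonging to $\|\cdot\|^2+xJ$, it is orthogonal to every element of $\mathcal V^\perp$ with finite roughness. Thus $u=R_xv$, and the minimum equals $\langle v,A_x^{-1}v\rangle$. Minimizing the penalty in (1) blockwise under $\Pi\theta=v$ gives the minimizer $\mathcal R_rv$ and the value $\langle v,Sv\rangle$. This proves a).

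If $\mathcal V$ is invariant under $P_s$, then $J(u)=J(\Pi u)+J(u-\Pi u)$, so $R_xv=v$. Conversely, suppose $R_x=R_{x'}$ with $x\ne x'$, and let $u=R_xv$. Both $(I+xP_s)u$ and $(I+x'P_s)u$ lie in $\mathcal V$, hence so do $u$ and $P_su$. Therefore $u=v$ and $P_sv\in\mathcal V$. This proves b). ∎

We record two consequences. First,
$$\|v\|\le\|R_xv\|\le\|R_\infty v\|,\qquad\|R_xv-v\|^2\le\langle v,(A_x^{-1}-I)v\rangle\le xJ(v).\tag{8}$$
For the bound by $\|R_\infty v\|$, use $R_\infty v$ as a competitor and note that $J(R_\infty v)\le J(R_xv)$. For the last two bounds, use $\|R_xv\|^2=\|v\|^2+\|R_xv-v\|^2$ and the competitor $v$. Since $A_x\to I$ as $x\to0$, the map $x\mapsto R_x$ is continuous on $[0,\infty)$.

Second, in the spline setting let $P_\perp$ be the compression of $P$ to $(\mathcal V^\perp)^{K_t}$. It is positive definite by (2), and $S$ is its Schur complement in $P$. Hence
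$$\det(D^*D+P)=\det P_\perp\det(G+S),\qquad\det(P+\delta\Pi)=\det P_\perp\det(S+\delta I).$$
Divide the second identity by $\delta^{pq}$ and let $\delta\to0$. This shows that $\det_+P$ equals $\det P_\perp\det_+S$ up to a factor free of $\lambda$. So $\Lambda$ equals $\log\det(D^*D+P)-\log\det_+P$ up to a constant.

### A.2 Proof of Proposition 3.2

Let $S^s=a\,\partial_aS$ and $S^t=b\,\partial_bS$. The function $\lambda\mapsto\langle v,Sv\rangle$ is smooth and is a minimum of linear functions. Therefore
$$\langle v,S^sv\rangle=aJ_s(\mathcal R_rv),\qquad\langle v,S^tv\rangle=bJ_t(\mathcal R_rv),\qquad S^s+S^t=S.$$
The same argument applied to $Q$ gives (4). The kernel of $S$ does not depend on $\lambda$, so
$$\mathrm{ED}_s=\operatorname{tr}\big[\{S^+-(G+S)^{-1}\}S^s\big],\qquad\mathrm{ED}_t=\operatorname{tr}\big[\{S^+-(G+S)^{-1}\}S^t\big].\tag{9}$$
The operator in braces has a non-negative quadratic form on the range of $S$, which contains the ranges of $S^s$ and $S^t$. Both quantities are thus non-negative.

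For the upper bound, put $W=xP_s(I+xP_s)^{-1}$. Since $\Pi W^2\Pi\ge(\Pi W\Pi)^2$, we have on $\mathcal V$
$$-x\,\partial_xA_x=\Pi(W-W^2)\Pi\le A_x(I-A_x).$$
For $k\ge1$ and $x=r/\mu_k$, it follows that
$$\operatorname{tr}(S_k^{-1}S^s_k)=-x\,\partial_x\log\det A_x\le\omega(x).$$
Replacing $G$ by $\|G\|I$ can only increase (9), and makes it a sum over blocks. Each block with $k\le0$ contributes at most $M-p$. For $k\ge1$, we have $S_k\ge b\mu_kI$ and hence
$$S_k^{-1}-(\|G\|I+S_k)^{-1}\le\frac{\|G\|}{\|G\|+b\mu_k}S_k^{-1}.$$
This proves (5).

At a stationary point, (4) and (5) give $r\,\mathrm{ED}_t=\alpha\,\mathrm{ED}_s\le\alpha\{q(M-p)+r\gamma\}$. This is the first bound in (6). The second follows from (8), because $J(v)\le\varrho\|v\|^2$ on $\mathcal V$. ∎

### A.3 Proof of Proposition 3.3

Inequalities involving random quantities are meant to hold with probability tending to one.

**Preliminaries.** For every $\delta>0$,
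$$bP_t\le S^t\le CbP_t,\qquad bP_t\le S\le(1+\delta)bP_t+C_\delta aI.\tag{10}$$
The bounds on $S^t$ follow from (8). For the upper bound on $S$, fix $x$ so small that $A_x^{-1}\le(1+\delta)I$, and use $R_xv_k$ as a competitor in every block.

Define
$$H_\lambda=D(G+S)^{-1}D^*,\qquad H_b=D(G+bP_t)^{-1}D^*,\qquad\nu(b)=\min\{K_t,(n/b)^{1/(2q)}\}.$$
Then $H_\lambda\le H_b\le H_0$, where $H_0$ is a projection of rank $MK_t$. By (9), $\mathrm{ED}_s+\mathrm{ED}_t=\operatorname{tr}H_\lambda-pq$.

By (A2) and the min-max principle, the positive eigenvalues of $H_b$ agree up to constant factors with the numbers $n/(n+b\mu_k)$, each taken $M$ times. With (A1), this gives
$$c\,\nu(b)\le\operatorname{tr}H_b^2\le\operatorname{tr}H_b\le C\nu(b),\qquad0\le b\le n.\tag{11}$$

**Step 1: existence, and consistency of the identified part.** At $\lambda=(z,z)$, the positive eigenvalues of $S_k$ are at least $cz$ for $k\le0$ and at least $z\mu_k$ for $k\ge1$. By (9),
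$$-z\frac{d}{dz}\Lambda(z,z)\le C\sum_{k\ge1}\frac{n}{n+zk^{2q}}\le C(n/z)^{1/(2q)}.$$
Since $\Lambda$ is non-increasing in each argument, integration over $z\ge1$ gives $\Lambda(1,1)-\inf\Lambda\le C\sqrt n$. On the set $\mathcal L=\{\lambda:\ell(\lambda)\le\ell(1,1)\}$, we therefore have $Q(\lambda)\le(1+Cn^{-1/2})Q(1,1)$.

Let $\mathrm{RSS}=\|(I-H_0)y\|^2$. Since $H_0f=Dv^*$ and $\|H_0\varepsilon\|^2=O_P(K_t)=o_P(n)$,
$$\mathrm{RSS}=\|(I-H_0)f\|^2+n\sigma^2+o_P(n),\qquad Q(1,1)\le\mathrm{RSS}+\|H_0\varepsilon\|^2+C.$$
Thus, uniformly on $\mathcal L$,
$$Q(\lambda)-\mathrm{RSS}=\|D\hat v-H_0y\|^2+aJ_s(\hat\theta)+bJ_t(\hat\theta)=o_P(n).$$
By (A2), $\|\hat v-v^*\|=o_P(1)$. Moreover, $J_s(\hat\theta)\ge\sum_k\langle\hat v_k,\Omega\hat v_k\rangle$ and $J_t(\hat\theta)\ge\mu_1\sum_{k\ge1}\|\hat v_k\|^2$. With (A3), we obtain uniformly on $\mathcal L$
$$J_s(\hat\theta)\ge c,\qquad J_t(\hat\theta)\ge c,\qquad a+b=o_P(n),\qquad\sigma^2-o_P(1)\le\hat\sigma^2\le C.\tag{12}$$

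In particular, $\mathcal L$ is bounded. Since $M>p$, the operator $S$ has a positive eigenvalue of at most $Ca$. Since $p\ge1$, it has one of at most $Cb$. So $\Lambda\ge\log\det G-\log\det_+S\to\infty$ as $\min(a,b)\to0$ within a bounded set. As $Q\ge\mathrm{RSS}>0$, the set $\mathcal L$ is compact in $(0,\infty)^2$, and the minimum is attained.

From now on, $\lambda$ is a minimizer and $\nu=\nu(b)$. By (4), (11) and (12),
$$a\le C\,\mathrm{ED}_s,\qquad a+b\le C\nu.\tag{13}$$
The inequality $b\le C\nu(b)$ implies $b\le C\tau$, and hence $\nu\ge c\tau\to\infty$.

**Step 2: $r=o_P(\nu^{2q})$.** Fix $\eta>0$ and suppose that $r\ge\eta\nu^{2q}$. By (13), for large $n$,
$$b\nu^{2q}\le a/\eta\le CK_t/\eta<n.$$
This forces $\nu=K_t$, and then (10) gives $\|S\|\le C_\eta K_t$. By (9), (10) and $K_t=o(n)$,
$$\mathrm{ED}_t\ge\big(\|S\|^{-1}-\|G^{-1}\|\big)\operatorname{tr}S^t\ge\frac{c_\eta b}{K_t}\sum_k\mu_k\ge c'_\eta\,b\mu_L.$$
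Now (4) yields $J_t(\hat\theta)\ge c''_\eta\mu_L$. On the other hand, (8) and Step 1 give
$$J_t(\hat\theta)\le C\sum_k\mu_k\|\hat v_k\|^2\le C+C\mu_L\|\hat v-v^*\|^2=o_P(\mu_L).$$
The event $r\ge\eta\nu^{2q}$ thus has vanishing probability.

**Step 3: $a=o_P(\nu)$.** Fix $\delta>0$. Since $\omega(0+)=0$, at most $C_\delta r^{1/(2q)}$ indices $k\ge1$ have $\omega(r/\mu_k)>\delta$. The weights in (5) sum to at most $C\nu$, so
$$\mathrm{ED}_s\le q(M-p)+C\delta\nu+C_\delta r^{1/(2q)}.$$
By Step 2, $\mathrm{ED}_s=o_P(\nu)$, and the claim follows from (13).

**Step 4: a uniform law of large numbers.** We show that, for $j=1,2$,
$$\sup_{0\le z\le C\tau}\left|\frac{\varepsilon^\top H_z^j\varepsilon}{\sigma^2\operatorname{tr}H_z^j}-1\right|=o_P(1).\tag{14}$$
With the isometry $U=DG^{-1/2}$, we have $H_z=U(I+zG^{-1/2}P_tG^{-1/2})^{-1}U^*$. So $H_z^j$ is continuous and non-increasing in $z$.

Choose a grid descending from $C\tau$ to $0$ along which $\operatorname{tr}H_z^j$ grows by the factor $1+\delta$ at each step, or by less at the last step. The first trace is at least $c\tau$. The fourth moment assumption gives $\operatorname{Var}(\varepsilon^\top H_z^j\varepsilon)\le C\operatorname{tr}H_z^j$. By Chebyshev's inequality and a geometric sum, the relative error exceeds $\delta$ at some grid point with probability at most $C_\delta/\tau$. Monotonicity handles the points in between, which proves (14).

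**Step 5: $b\ge c\nu$.** By (10), (A2) and $a=o_P(n)$, we have $0\le H_b-H_\lambda\le o_P(1)H_b$. In particular,
$$\|(H_b-H_\lambda)\varepsilon\|^2\le\varepsilon^\top(H_b-H_\lambda)\varepsilon=o_P(\nu).$$
Put $F=H_\lambda-H_\lambda^2\ge0$. Then (14) gives
$$\varepsilon^\top F\varepsilon=\sigma^2(\operatorname{tr}H_b-\operatorname{tr}H_b^2)+o_P(\nu).$$
Adding the two equations in (4) gives
$$y^\top Fy=\langle\hat v,S\hat v\rangle=\hat\sigma^2(\operatorname{tr}H_\lambda-pq)\ge\sigma^2\operatorname{tr}H_b-o_P(\nu).$$
By (11) and the triangle inequality for $\|F^{1/2}\cdot\|$, these two displays imply $f^\top Ff\ge c\nu$.

On the other hand, $F=H_0FH_0$ and $F\le I-H_\lambda$, so
$$f^\top Ff\le(Dv^*)^\top(I-H_\lambda)Dv^*=\min_v\{\|D(v-v^*)\|^2+\langle v,Sv\rangle\}\le\langle v^*,Sv^*\rangle\le C(a+b).$$
Thus $a+b\ge c\nu$. With Step 3, we obtain $b\ge c\nu\ge c\tau$ and $r=o_P(1)$. This completes a).

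**Step 6: the remaining claims.** By (8),
$$\|\hat\theta-\mathcal R_0v^*\|\le\|R_\infty\|\,\|\hat v-v^*\|+\sup_{x\le r/\mu_1}\|R_x-R_0\|\,\|v^*\|=o_P(1),$$
which proves b).

Let $\varrho<\infty$. By (5), $\mathrm{ED}_s\le q(M-p)+Cr$. Keeping only the blocks of $S^s$ with $k\le0$ in (9) gives $\mathrm{ED}_s\ge q(M-p)-Ca/n$. Hence $\mathrm{ED}_s\to q(M-p)$.

For $v\in\mathcal V$, we have $J(R_xv)\le J(v)$ and $R_xv\to v$ as $x\to0$. Lower semicontinuity gives $J(R_xv)\to J(v)$. These are quadratic forms on a finite-dimensional space, so the convergence is uniform on its unit sphere. Therefore $J_s(\hat\theta)-J_s(\mathcal R_0v^*)\to0$, and (4) and (12) prove c).

For d), use $D^*D+P\ge b(P_t\otimes I)$ to obtain
$$\langle g,(D^*D+P)^{-1}g\rangle\le\sup_\theta\{2\langle g,\theta\rangle-bJ_t(\theta)\}\le\frac1{b\mu_1}\le\frac C\tau.$$

Finally, $\mathcal V$ entered the estimates only through $\|R_\infty\|$, the positive eigenvalues of $\Omega$, and the limits as $x\to0$. In the spline setting, the inequalities of Appendix A.1 control these in terms of $P_s$ and a lower bound for $\|\Pi u\|/\|u\|$ on $\ker P_s$. This covers varying $\mathcal V$. ∎

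### A.4 Proof of Proposition 3.4

Put $v=\Pi\theta$, $\kappa=\sigma^2/b$ and $w(z)=\omega(z^{-2q})$. The $v_k$ are independent, and
$$v_k\sim N(0,\kappa\mu_k^{-1}A_{r/\mu_k}),\qquad k\ge1.$$
In particular, $E\|v\|^2\le C$. The least squares estimate $\tilde v=G^{-1}D^*y$ equals $v$ plus Gaussian noise with covariance at most $(C/n)I$. Concavity of $\omega$ gives $\omega(r/\mu_k)\le Cw(k)$. All constants below are uniform for $\lambda$ in compact sets.

**iii) implies i).** Fix $0<r_1<r_2$, and let $d_k=\omega(r_2/\mu_k)-\omega(r_1/\mu_k)$. For $0<c_1<c_2$,
$$\frac{c_2\xi}{1+c_2\xi}-\frac{c_1\xi}{1+c_1\xi}=\frac{(c_2-c_1)\xi}{(1+c_1\xi)(1+c_2\xi)}\asymp\frac{\xi}{(1+\xi)^2},\qquad\xi\ge0.$$
Applying this to the spectral decomposition of $P_s$ shows that $d_k\asymp w(z)-w(2z)$ for $z\in[k,k+1]$, uniformly in $k$ and $n$. Since $w(z)=\sum_{j\ge0}\{w(2^jz)-w(2^{j+1}z)\}$, Minkowski's inequality gives
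$$\|w\|_{L^2[1,\infty)}\le\sum_{j\ge0}2^{-j/2}\,\|w(\cdot)-w(2\,\cdot)\|_{L^2[1,\infty)}.$$
By iii), the left side is infinite. Hence $\Delta^2=\sum_{k=1}^{k_1}d_k^2\to\infty$ for any $k_1\to\infty$ with $k_1\le L$.

Take $k_2=\lfloor\min(L/2,\log n)\rfloor$ and $k_1=\lfloor\min\{k_2,w(k_2)^{-2}\}\rfloor$. Both tend to infinity. The variables $Z_k=\mu_k\|v_k\|^2$ are independent, with means $\kappa\{M-\omega(r/\mu_k)\}$ and bounded variances. Their observable versions $\tilde Z_k=\mu_k\|\tilde v_k\|^2$ satisfy $\sum_{k=1}^{2k_2}|\tilde Z_k-Z_k|=O_P(n^{-1/3})$. Consequently,
$$\tilde\kappa=\frac1{Mk_2}\sum_{k_2<k\le2k_2}\tilde Z_k=\kappa+O_P(k_1^{-1/2}).$$
Using $\sum_{k=1}^{k_1}d_k\le k_1^{1/2}\Delta$, we obtain
$$\sum_{k=1}^{k_1}d_k\Big\{M-\frac{\tilde Z_k}{\tilde\kappa}-\omega(r_1/\mu_k)\Big\}=\sum_{k=1}^{k_1}d_k\{\omega(r/\mu_k)-\omega(r_1/\mu_k)\}+O_P(\Delta).$$
The sum on the right is at most $0$ if $r\le r_1$, and at least $\Delta^2$ if $r\ge r_2$. Comparing the left side with $\Delta^2/2$ therefore tests these hypotheses consistently, uniformly on compact sets.

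Apply such tests to all adjacent pairs in the grid $\{1/j,2/j,\dots,j\}$. Report the left endpoint of the first pair for which $r\le r_1$ is accepted. For fixed $j$, this is within $2/j$ of $r$ with probability tending to one, uniformly on compact sets with $1/j\le r\le j-1$. Letting $j$ grow sufficiently slowly with $n$ yields a consistent estimator $\tilde r$.

**i) implies ii).** We have $\|\tilde v-v\|^2=O_P(K_t/n)$ and $\|v\|=O_P(1)$. The maps $R_x$ are uniformly bounded, and uniformly continuous in $x$ on bounded intervals. Hence $\|\mathcal R_{\tilde r}\tilde v-\mathcal R_rv\|=o_P(1)$.

**ii) implies iii).** Suppose that the series converges, and compare $\lambda=(1,1)$ with $\lambda=(2,1)$. The law of $y$ given $v$ is the same in both cases. So the Kullback–Leibler divergence between the two laws of $(v,y)$ is a sum over the blocks $v_k$.

The blocks with $k\le0$ have proportional covariances and contribute a constant. For $k\ge1$, the eigenvalues of $A_{1/\mu_k}$ and $A_{2/\mu_k}$ lie in $[c,1]$. The contribution of such a block is therefore at most
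$$C\|A_{1/\mu_k}-A_{2/\mu_k}\|_F^2\le C\omega(2/\mu_k)^2\le Cw(k)^2.$$
The divergence is thus bounded in $n$.

By Proposition 3.1 b), continuity and $c\le\mu_1\le C$, we have $\|R_{1/\mu_1}-R_{2/\mu_1}\|\ge c$. The vector $v_1$ is Gaussian with covariance at least $cI$. So $\|(R_{1/\mu_1}-R_{2/\mu_1})v_1\|$ is bounded away from zero in probability under both laws. If $\tilde\theta$ were an estimator as in ii), the event
$$\|\tilde\theta_1-R_{1/\mu_1}v_1\|<\|\tilde\theta_1-R_{2/\mu_1}v_1\|$$
would have probability tending to one under the first law and to zero under the second. This is impossible with bounded divergence.

**The roughness threshold.** In the spline setting, $\omega(x)\le\varrho x$, so iii) fails. In the Sobolev setting,
$$\omega(x)=\sum_m\min_u\{\|\phi_m-u\|^2+xJ(u)\}.$$
Let $\operatorname{mod}_p(\phi,h)$ be the $L^2$ modulus of smoothness of order $p$. Johnen's theorem (DeVore and Lorentz, 1993, Ch. 6, Th. 2.4) states that
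$$\inf_u\{\|\phi-u\|+h^p\|u^{(p)}\|\}\asymp\operatorname{mod}_p(\phi,h),\qquad0<h\le1.$$
Substituting $z=h^{-p/q}$ gives
$$\int_1^\infty w(z)^2\,dz\asymp\sum_m\int_0^1\big\{h^{-p/(4q)}\operatorname{mod}_p(\phi_m,h)\big\}^4\,\frac{dh}h.$$
The right side is finite exactly if every $\phi_m$ lies in $B^{p/(4q)}_{2,4}$. The $\phi_m$ and the covariate curves have the same span, which completes the proof. ∎
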